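# A Short Proof of the Optimality Gap Bound in Air Cargo Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, He and Lin (2024) study the pricing of cargo space on one flight when weights and volumes are revealed only at departure. Their main performance theorem bounds the revenue lost by pricing as if these quantities equaled their means. It assumes linear overbooking penalties, finite variances and a cap on the number of bookings. We prove this theorem, with one misprinted subscript corrected, from two identities and the non-negativity of a variance. The proof needs neither backward induction nor an imported moment bound. It compares the true and approximate models under every pricing strategy, and an example shows that the bound cannot be reduced by a constant factor. We also give a tangent-line proof of their other theorem, the optimal price equation, for states in which a profitable sale is possible. Its uniqueness claim holds when the monotonicity hypothesis is strict. Its existence claim is false as stated and holds under a mild tail condition.

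## 1. Introduction

An airline that sells cargo space must quote a price before it knows how heavy or bulky a shipment will be. If the accepted cargo exceeds capacity at departure, the airline pays a penalty. Du, He and Lin (2024), hereafter DHL, formulate this revenue management (RM) problem as a Markov decision process (MDP). Its state counts the accepted bookings of each type, so an exact solution is impractical when there are many types.

Their weight-volume-based (WV) method records only the total expected weight and volume. In the absence of discretization error, it coincides with certainty-equivalent (CE) pricing. DHL's Theorem 2 bounds the loss of CE pricing by means and variances, and we regard this guarantee as their main theorem. Their only other theorem characterizes the optimal price. We treat both and keep their numbering. The contributions are as follows.

- **A shorter proof of the gap bound.** We work under DHL's assumptions of linear penalties, finite variances and a booking cap. Write the excess load as $z^+=(z+|z|)/2$. Under a fixed strategy, the fares and the linear half of the penalty have the same expectation in the true and CE models. Only $E|Z|-|EZ|$ remains, and $|EZ|\le E|Z|\le\sqrt{EZ^2}$ bounds it on both sides.
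- **A stronger conclusion.** Under the same assumptions, the comparison of the two models holds for every strategy, with an average over terminal states in place of DHL's maximum. We also show that the actual loss of CE pricing can come arbitrarily close to their bound.
- **A direct proof of the price equation.** When a profitable sale is possible and DHL's monotonicity condition is strict, one tangent line shows that any solution of the equation is the unique optimal price. The density need not be differentiable. A solution exists if, for example, the reservation price has a finite mean.

Section 2 discusses earlier work. Section 3 describes the model and the price equation. Section 4 states the gap bound, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Amaruchkul, Cooper and Gupta (2007) modeled single-leg cargo RM as an MDP with random weights and volumes and a terminal penalty. DHL developed the dynamic pricing version considered here. Bozkurt et al. (2026) bounded the loss of CE policies in general partially observed systems. Their bounds involve smoothness of the costs, dynamics and value functions, and take a different form from the mean-variance bound below.

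The only earlier proof of the gap bound that we know is DHL's. They write recursions for the CE strategy in both models, bound the terminal difference by an inequality quoted from Gallego and van Ryzin (1994), and propagate that bound by backward induction. A second induction, their Proposition 5, shows that the CE value dominates the true value. Our argument replaces both inductions and the quoted inequality.

Its ingredients are classical. Evaluating one policy in two models is standard, as in the simulation lemma of Kearns and Singh (2002), and here it gives the closed form of DHL's recursion. The quoted inequality goes back to Scarf (1958). Combining $z^+=(z+|z|)/2$ with the Cauchy–Schwarz inequality is the device of Gallego (1992) and Gallego and Moon (1993). We apply it directly to the difference between the two models, where the linear terms cancel and both bounds appear together.

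The condition that $(1-F)^2/f$ decrease was used in retail pricing by Bitran and Mondschein (1997). It is a form of Myerson's (1981) regularity. Its reading as convexity of $1/(1-F)$ is known in auction theory (McAfee and McMillan 1987, Ewerhart 2013), and Caplin and Nalebuff (1991) used convexity of reciprocal demand to obtain quasi-concave profits. Our proof of the price equation applies this idea in place of DHL's logarithmic differentiation.

## 3. Problem Statement

### 3.1. Preliminaries

A flight has weight capacity $C_w$ and volume capacity $C_v$. Sales take place in periods $t=0,\dots,T-1$. Independently across periods, at most one request arrives, and it has type $i\in\{1,\dots,m\}$ with probability $m_t^i$.

A type $i$ customer accepts a unit price $r\ge0$ with probability $1-F_t^i(r)$. The reservation price distribution $F_t^i$ is continuous and has derivative $f_t^i$ on $(0,\infty)$. A sale earns $rQ_i$, where $Q_i\in(0,\infty)$ is the expected chargeable weight. We assume $\sup_{r\ge 0} r(1-F_t^i(r))<\infty$, so that optimal revenues are finite.

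The $j$th booking of type $i$ has weight and volume $(W_{ij},V_{ij})$. These pairs are independent of each other and of the sales process, and are identically distributed within a type. Their means are finite and non-negative.

### 3.2. Model Formulation

The state $\mathbf x$ lists the numbers of accepted bookings. As in DHL, at most $x_{max}$ bookings are accepted, so the state space is
$$\mathcal X=\{\mathbf x\in\mathbb N^m:\|\mathbf x\|_1\le x_{max}\}.$$
Define the loads net of capacity by
$$Z_w(\mathbf x)=\sum_{i=1}^m\sum_{j=1}^{x_i}W_{ij}-C_w,\qquad Z_v(\mathbf x)=\sum_{i=1}^m\sum_{j=1}^{x_i}V_{ij}-C_v.$$
The expected penalty at departure, assumed finite, is
$$P(\mathbf x)=\sum_{k\in\{w,v\}}E\big[h_k\big(Z_k(\mathbf x)^+\big)\big],$$
where $h_w$ and $h_v$ are convex, non-decreasing and zero at zero.

A strategy $\pi$ chooses a price for each type, period and state. It may also refuse a request. This option changes no optimal value, since a price at or above the opportunity cost does at least as well.

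Start $\pi$ from state $\mathbf x$ in period $t$. Let $R$ be the sum of the fares $rQ_i$ it collects, and let $\mathbf X_T\in\mathcal X$ be the terminal state. Its expected revenue and the optimal expected revenue are
$$J_t^\pi(\mathbf x)=E^\pi_{t,\mathbf x}\big[R-P(\mathbf X_T)\big],\qquad V_t(\mathbf x)=\sup_\pi J_t^\pi(\mathbf x).\tag{1}$$

Fix $t<T$, a state with $\|\mathbf x\|_1<x_{max}$, and a type with $m_t^i>0$. Write $F=F_t^i$ and $f=f_t^i$, and let
$$c=\frac{V_{t+1}(\mathbf x)-V_{t+1}(\mathbf x+\mathbf e_i)}{Q_i}$$
be the unit opportunity cost. The Bellman equation separates by type, and an *optimal price* is a maximizer over $r\ge0$ of
$$\phi(r)=(r-c)(1-F(r)).$$
If $F(c)=1$, no profitable sale is possible and every $r\ge c$ is optimal. The following theorem covers the remaining case.

**Theorem 1.** *Suppose $F(c)<1$.*

*(i) Every optimal price satisfies $r>0$, $f(r)>0$ and*
$$r=\frac{1-F(r)}{f(r)}+c.\tag{2}$$

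*(ii) Suppose that $f>0$ and $(1-F)^2/f$ is strictly decreasing on $\{r>0:0<F(r)<1\}$. Then any solution of (2) is the unique optimal price.*

*(iii) If $r(1-F(r))\to0$ as $r\to\infty$, an optimal price exists.*

*Hence, under the hypotheses of both (ii) and (iii), Equation (2) has exactly one solution, and it is the optimal price.*

The tail condition in (iii) holds whenever the reservation price has a finite mean, which includes DHL's exponential and Weibull cases. It is absent from their statement, but Section 5.3 shows that it cannot simply be dropped.

## 4. Optimality Gap of the Weight-Volume-based Method

The CE model keeps the sales process and replaces the loads by their means:
$$\bar P(\mathbf x)=\sum_{k\in\{w,v\}}h_k\big((EZ_k(\mathbf x))^+\big),\qquad \bar J_t^\pi(\mathbf x)=E^\pi_{t,\mathbf x}\big[R-\bar P(\mathbf X_T)\big].\tag{3}$$
Let $\bar V_t=\sup_\pi\bar J_t^\pi$. A *CE strategy* is an optimal strategy of this model, so $\bar J_t^{CE}=\bar V_t$. Its revenue in the true model is $J_t^{CE}$. The quantity that DHL bound is
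$$D_t^{CE}(\mathbf x)=\bar V_t(\mathbf x)-J_t^{CE}(\mathbf x).$$

Let $\bar w(\mathbf x)$ and $\bar v(\mathbf x)$ be the means of the total weight and volume. The penalty $\bar P$ depends only on this pair, and each sale shifts the pair by an amount determined by its type. The WV method solves the CE model in these coordinates on a grid. As in DHL, the bound concerns the exact solution, without interpolation error.

Write $\sigma_W^2(\mathbf x)$ and $\sigma_V^2(\mathbf x)$ for the variances of the total weight and volume. For linear penalties with slopes $h_w,h_v\ge0$, set
$$
\begin{aligned}
M(\mathbf x)={}&\frac{h_w}{2}\Big(\sqrt{\sigma_W^2(\mathbf x)+(C_w-\bar w(\mathbf x))^2}-|C_w-\bar w(\mathbf x)|\Big)\\
&+\frac{h_v}{2}\Big(\sqrt{\sigma_V^2(\mathbf x)+(C_v-\bar v(\mathbf x))^2}-|C_v-\bar v(\mathbf x)|\Big).
\end{aligned}
$$

**Theorem 2.** *Suppose that $h_w(z)=h_wz$ and $h_v(z)=h_vz$, and that weights and volumes have finite variances. For every strategy $\pi$, every $\mathbf x\in\mathcal X$ and every $t=0,\dots,T$,*
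$$0\le\bar J_t^\pi(\mathbf x)-J_t^\pi(\mathbf x)\le E^\pi_{t,\mathbf x}\big[M(\mathbf X_T)\big].\tag{4}$$
*In particular, every CE strategy satisfies*
$$0\le V_t(\mathbf x)-J_t^{CE}(\mathbf x)\le D_t^{CE}(\mathbf x)\le\max_{\|\mathbf y\|_1\le x_{max}}M(\mathbf y).\tag{5}$$

**Remark 1.** The last inequality in (5) is DHL's Theorem 2. They print $|C_w-\bar v(\mathbf x)|$ in the volume term, which subtracts a volume from a weight. The intended term is $|C_v-\bar v(\mathbf x)|$, and Section 5.2 shows that the correction is necessary.

**Remark 2.** The proof of Theorem 2 does not use Theorem 1 or any regularity of the reservation prices. The booking cap enters only when the expectation in (4) is replaced by a maximum.

## 5. Examples

### 5.1. Sharpness of the Bound

Take $m=T=x_{max}=1$, arrival probability $p$, and linear penalties with $h_w>0$. The weight equals $C_w\pm\sigma$ with equal probabilities, where $0<\sigma<C_w$. The volume is a constant below $C_v$. Then $\bar P\equiv0$, $P(0)=0$ and
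$$P(1)=\max M=h_w\sigma/2.$$

Let the reservation price have a continuous density supported on $[\varepsilon,\varepsilon+\varepsilon^2]$. A CE price $r$ maximizes $r(1-F(r))$, and this maximum is at least $\varepsilon$. Hence $r\le\varepsilon+\varepsilon^2$ and $1-F(r)\ge1/(1+\varepsilon)$. Refusing the request shows that $V_0(0)\ge0$, so
$$V_0(0)-J_0^{CE}(0)\ge\frac{p}{1+\varepsilon}\max M-(\varepsilon+\varepsilon^2)Q_1.$$
The right side tends to $\max M$ as $p\to1$ and $\varepsilon\to0$. Thus the bound in (5) cannot be multiplied by any constant below one, even for the actual loss.

### 5.2. The Misprinted Subscript

Take $m=x_{max}=1$, with weight and volume both identically $1$. Let $C_w=3$, $C_v=1$ and $h_v>0$. The two models coincide, so $D_t^{CE}=0$. The printed bound equals $-h_v$, whereas the corrected bound equals $0$.

### 5.3. The Hypotheses of Theorem 1

Take zero penalties and $t=T-1$, so that $c=0$.

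First let $1-F(r)=(1+r^2)^{-1/2}$ for $r\ge0$. The density is bounded, and $(1-F)^2/f=\sqrt{1+r^{-2}}$ is strictly decreasing. Equation (2) reads $r=r+1/r$ and has no solution. Monotonicity alone therefore does not give existence.

Next let $1-F=1/g$, where
$$g(r)=\begin{cases}1+r^2/4,&0\le r\le2,\\ r,&2\le r\le3,\\ r+(r-3)^2,&r\ge3.\end{cases}$$
The tail condition holds and $(1-F)^2/f=1/g'$ is non-increasing, but every $r\in[2,3]$ solves (2). Weak monotonicity therefore does not give uniqueness.

## 6. Conclusions

With linear penalties, the true and CE models differ only through the terminal quantities $E|Z_k|-|EZ_k|$. For finite variances and a capped number of bookings, this observation yields DHL's gap bound and the dominance of the CE value at once. The bound is sharp in the worst case.

Two questions are left open. One is the additional loss caused by interpolation in the WV method. The other is whether (4) can guide the choice of the safety margin in DHL's second-order variant of that method.

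## Appendix. Proofs

### A.1. Proof of Theorem 1

We first check that $c\ge0$. An extra booking adds an independent load with non-negative mean, so $P(\mathbf y+\mathbf e_i)\ge P(\mathbf y)$ by Jensen's inequality. An airline at $\mathbf x$ can copy the prices and refusals of any strategy started at $\mathbf x+\mathbf e_i$. It collects the same fares and pays no larger expected penalty. Hence $c\ge0$.

(i) Since $F(c)<1$, the function $\phi$ is positive just to the right of $c$. A maximizer $r$ therefore has $r>c$ and $F(r)<1$. The condition $\phi'(r)=0$ reads $(r-c)f(r)=1-F(r)>0$, which gives $f(r)>0$ and (2).

(ii) Put $g=1/(1-F)$ on the interval $K=\{s>0:F(s)<1\}$. Its derivative $g'=f/(1-F)^2$ vanishes where $F=0$, and is positive and strictly increasing on the rest of $K$.

Let $r$ solve (2). Then $f(r)>0$, so $0<F(r)<1$, and (2) says that $g(r)=g'(r)(r-c)$. Away from $r$, the graph of $g$ lies strictly above its tangent at $r$:
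$$g(s)>g(r)+g'(r)(s-r)=g'(r)(s-c),\qquad s\in K\setminus\{r\}.$$
Dividing by $g(s)g'(r)>0$ gives $\phi(s)<1/g'(r)=\phi(r)$. Prices $s\notin K$ have $\phi(s)\le0<\phi(r)$.

(iii) The function $\phi$ is continuous on $[0,\infty)$, is positive somewhere, and tends to zero at infinity. It therefore attains its maximum. ∎

### A.2. Proof of Theorem 2

Subtracting (1) from (3) cancels the fares:
$$\bar J_t^\pi(\mathbf x)-J_t^\pi(\mathbf x)=E^\pi_{t,\mathbf x}\big[(P-\bar P)(\mathbf X_T)\big].$$
At each state, substituting $z^+=(z+|z|)/2$ cancels the linear terms:
$$P-\bar P=\sum_{k\in\{w,v\}}\frac{h_k}{2}\big(E|Z_k|-|EZ_k|\big).$$
The triangle inequality and $\operatorname{Var}|Z_k|\ge0$ give
$$|EZ_k|\le E|Z_k|\le\sqrt{E[Z_k^2]}=\sqrt{\operatorname{Var}Z_k+(EZ_k)^2}.$$
Thus $0\le P-\bar P\le M$, which proves (4).

Taking suprema over $\pi$ in $J_t^\pi\le\bar J_t^\pi$ gives $J_t^{CE}\le V_t\le\bar V_t$. Taking $\pi$ to be the CE strategy in (4) gives $D_t^{CE}\le\max_{\mathcal X}M$. Together these are (5). ∎
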